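# TANGENT HALF-SPACES AND NOWHERE LIPSCHITZIAN BOUNDARIES IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Key words: Clarke tangent cones, generalized gradients, epi-Lipschitzian sets, Baire category, partitions into compact sets.

## 1. INTRODUCTION

LET $X$ BE a real Banach space with closed unit ball $B$, and let $d_C$ be the distance function of a nonempty closed set $C\subset X$. A vector $v$ belongs to Clarke's *tangent cone* $T_C(x)$ at $x\in C$ if
$$d_C(x'+tv)/t\to0\quad\text{as } x'\to x \text{ in } C \text{ and } t\downarrow 0. \tag{1.1}$$
This cone is closed and convex, and its polar in $X^*$ is the *normal cone* $N_C(x)$. For a lower semicontinuous function $f$ that is finite at $x$, one puts
$$\partial f(x)=\{\zeta\in X^*\mid(\zeta,-1)\in N_{\operatorname{epi}f}(x,f(x))\}.$$
The set $C$ is called *epi-Lipschitzian* at $x$ if, for some $v\in X$ and $\varepsilon>0$,
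$$x'+tv'\in C\quad\text{whenever } x'\in C\cap(x+\varepsilon B),\ \ t\in[0,\varepsilon],\ \ v'\in v+\varepsilon B. \tag{1.2}$$
By a *half-space* we mean a set $\{v\mid\langle\zeta,v\rangle\le0\}$ with $0\ne\zeta\in X^*$.

For $X=\mathbf R^n$, Rockafellar [1, Theorems 2–4] proved that (1.2) holds as soon as $T_C(x)$ has interior, and that $f$ is Lipschitzian around $x$ as soon as $\partial f(x)$ is nonempty and bounded. His example $f(\xi)=\sum j\xi_j^2$ shows that both conclusions can fail at a point of $l^2$. Later work has recovered results of this kind by adding a compactness assumption (Borwein and Strojwas [3]) or a locally uniform bound on the subgradients (Treiman [4]).

Another possibility is to impose the hypothesis *at every point* and ask for the conclusion only *somewhere*. Rockafellar's example does not rule this out, since it has no subgradient where $\sum j^2\xi_j^2=\infty$. Indeed, a lower semicontinuous convex function with a subgradient at every point of $X$ is locally Lipschitzian. Category arguments are also known to turn pointwise bounds on difference quotients into generic Lipschitzian behavior [5].

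This article determines how far such an extension can go. For functions the answer is the same in all infinite-dimensional Banach spaces. If $f$ is lower semicontinuous and $\partial f(x)$ is a single point throughout the domain of $f$, then $f$ is Lipschitzian around a dense set of points of that domain (Theorem 1). But there is always a uniformly continuous, nowhere Lipschitzian function for which every $\partial f(x)$ is a point or a compact line segment (Theorem 3).

The epigraph of that function is epi-Lipschitzian at no boundary point, although its tangent cones have interior and are intersections of at most two half-spaces. For sets, then, the critical case is the one where $T_C(x)$ is a single half-space at every boundary point. In a separable space this forces (1.2) on a dense open part of the boundary (Theorem 2). In a Hilbert space it does so *if and only if the dimension is less than the smallest number of compact sets into which the irrationals can be partitioned* (Theorems 4 and 5). From that dimension on, there is even a closed set with empty interior whose tangent cone at every point is a half-space. In particular, such a set exists in the Hilbert space of dimension $2^{\aleph_0}$, while in dimension $\aleph_1$ its existence is independent of the usual axioms of set theory.

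## 2. GENERIC LIPSCHITZIAN PROPERTIES

We use the following facts from [2, Sections 2.1 and 2.4]. Clarke's derivative $d_C^\circ(x;v)$ is upper semicontinuous in $x$, and
$$d_C^\circ(x;v)=\max\{\langle\zeta,v\rangle\mid\zeta\in\partial d_C(x)\},$$
where $\partial d_C(x)$ lies in the unit ball of $X^*$. If $x_j\to x$ and $\zeta_j\in\partial d_C(x_j)$, every weak* cluster point of $(\zeta_j)$ belongs to $\partial d_C(x)$. For $x\in C$,
$$T_C(x)=\{v\mid d_C^\circ(x;v)\le0\},\qquad \partial d_C(x)\subset N_C(x). \tag{2.1}$$
For convex $C$, the cones $T_C(x)$ and $N_C(x)$ are those of convex analysis. The space $X\times\mathbf R$ is given the sum norm.

The next lemma is known in substance (cf. Treiman [6]). Its proof is the ordering argument of Bishop and Phelps, as used by Brezis and Browder [7].

LEMMA 1. Let $O\subset X$ be open, $v\in X$ and $\eta>0$. Suppose that
$$\liminf_{t\downarrow0}d_C(z+tv)/t<\eta\quad\text{for all } z\in C\cap O. \tag{2.2}$$
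Then $d_C(x+\tau v)\le\eta\tau$ whenever $x\in C$, $\tau>0$ and $x+\tau(\|v\|+\eta)B\subset O$.

*Proof.* Order $[0,\tau]\times C$ by declaring $(t,z)\preceq(t',z')$ when
$$\|z'-z-(t'-t)v\|\le\eta(t'-t).$$
Along a chain, $z$ is a Lipschitzian function of $t$, so its limit at the supremum of $t$ provides an upper bound. Hence there is a maximal element $(t,z)\succeq(0,x)$. One has $z\in O$, and if $t<\tau$ then (2.2) produces a larger element. Thus $t=\tau$, and the assertion follows.

Suppose the lower limit in (2.2) is zero throughout $C\cap O$. Letting $\eta\downarrow0$ gives
$$x+\tau v\in C\quad\text{whenever } x\in C,\ \tau>0,\ x+\tau(\|v\|+1)B\subset O. \tag{2.3}$$
This has the following consequence.

COROLLARY 1. If one ball of positive radius is contained in $T_C(x)$ for all $x\in C\cap O$, then $C$ is epi-Lipschitzian at all these points.

THEOREM 1. Let $X$ be any Banach space and let $f:X\to(-\infty,\infty]$ be lower semicontinuous. Suppose that for every $x\in\operatorname{dom}f$ the set $\partial f(x)$ is a single point, or more generally is nonempty with diameter at most a fixed number $D$. Then the points around which $f$ is finite and Lipschitzian are dense in $\operatorname{dom}f$.

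*Proof.* Let $C=\operatorname{epi}f$, let $U$ be an open set meeting $\operatorname{dom}f$, and let $G$ be the part of the graph of $f$ in $U\times\mathbf R$. Lower semicontinuity makes $G$ a $G_\delta$ set, hence a Baire space. Since subgradients exist, $(0,-1)\notin T_C(z)$ for $z\in G$. Therefore $G$ is covered by the relatively closed sets
$$\{z\in G\mid d_C^\circ(z;(0,-1))\ge1/m\},\qquad m=1,2,\dots$$
One of them contains a nonempty set $G\cap O$, with $O\subset U\times\mathbf R$ open.

For $z=(x,f(x))\in G\cap O$ there is then an element $(\zeta,-\lambda)\in N_C(z)$ with $\|\zeta\|\le1$ and $\lambda\ge1/m$. Hence all elements of $\partial f(x)$ have norm at most $L=m+D$. A normal $(\zeta,0)$ with $\zeta\neq0$ would make $\partial f(x)$ unbounded, and no normal has positive last component. Thus every $(\zeta,-\lambda)\in N_C(z)$ satisfies $\|\zeta\|\le L\lambda$. By polarity, $(v,L)\in T_C(z)$ for all unit vectors $v$.

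Fix $z_0=(x_0,f(x_0))\in G\cap O$. By lower semicontinuity, $z_0$ has an open neighborhood $O'$ such that $(x,\alpha)\in C\cap O'$ implies $(x,f(x))\in O$. Since $d_C(x,\alpha)$ is nonincreasing in $\alpha$, (2.3) applies on $O'$ to all the vectors $(v,L)$. So for some $\delta>0$,
$$f(x')\le f(x)+L\|x'-x\|\quad\text{if }\ \|x-x_0\|+|f(x)-f(x_0)|\le\delta,\ \ \|x'-x\|\le\delta.$$
The case $x=x_0$ shows that $f$ is continuous at $x_0$. The inequality therefore holds for all $x,x'$ near $x_0\in U$.

THEOREM 2. Let $X$ be separable, and suppose $T_C(x)$ is a half-space at every boundary point of the closed set $C$. Then $C$ is epi-Lipschitzian on a dense, relatively open subset of $\operatorname{bd}C$.

*Proof.* Openness is clear from (1.2). As $v$ runs through a countable dense subset of $X$, the closed sets $\{x\in\operatorname{bd}C\mid d_C^\circ(x;v)\ge1\}$ cover $\operatorname{bd}C$. Hence any open set meeting $\operatorname{bd}C$ contains an open set $O$ such that $O\cap\operatorname{bd}C$ is nonempty and lies in one of them.

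At each $x\in O\cap\operatorname{bd}C$ there is then a normal $\zeta$ with $\|\zeta\|\le1$ and $\langle\zeta,v\rangle\ge1$. This normal generates $N_C(x)$, so $-v+B\subset T_C(x)$. The same inclusion is trivial at interior points of $C$, and Corollary 1 applies.

## 3. SUBGRADIENT SETS THAT ARE SEGMENTS

In both proofs, category controls one normal vector at each point, and the hypothesis transfers this control to the others. We now show that one additional dimension of normals can destroy the conclusion everywhere.

THEOREM 3. Let $X$ be any infinite-dimensional Banach space. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a bounded, uniformly continuous function $f:X\to\mathbf R$ with the following properties.

(a) $|f(x)-f(x')|\le\omega(\|x-x'\|)$ for $x\ne x'$.

(b) For every $x$, the set $\partial f(x)$ is a point or a compact line segment, and $\partial f(x)\times\{-1\}$ generates $N_{\operatorname{epi}f}(x,f(x))$. In particular $(0,1)\in\operatorname{int}T_{\operatorname{epi}f}(x,f(x))$. Outside a set of first category, $\partial f(x)$ is a point.

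(c) The epigraph of $f$ is epi-Lipschitzian at none of its boundary points. In particular, $f$ is Lipschitzian on no nonempty open set.

*Proof. Construction.* By the Josefson–Nissenzweig theorem [8, Chapter XII], there are $\ell_n\in X^*$ with $\|\ell_n\|=1$ and $\ell_n(v)\to0$ for every $v\in X$.

Take a compact nowhere dense set $F_0\subset(0,\frac12)$ of measure $1/\mu>0$. Put $h(s)=\mu\operatorname{meas}(F_0\cap[0,s])$ on $[0,\frac12]$, and extend $h$ to be even with period 1. Then $h$ has Lipschitz constant $\mu$, its range is $[0,1]$, and it is locally constant off the closed nowhere dense set $F=(\pm F_0)+\mathbf Z$.

Starting from $p_0=1$, we choose in turn a radius $r_n$, a function $\chi_n$ and a period $p_n$, for $n\ge1$. First choose $0<r_n\le\min\{p_{n-1},1/n\}$ so that every ball of radius $1/n$ contains a closed ball of radius $r_n$ on which
$$\operatorname{dist}(\ell_j(x),p_jF)\ge r_n\quad\text{for } 1\le j<n. \tag{3.1}$$
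A closed ball of radius $r_n$ with this property will be called an *$n$-ball*. To see that $r_n$ exists, fix $j$ and $\rho>0$. Since $p_jF$ is periodic and nowhere dense, there is $\rho'\in(0,\rho/2)$ such that each open interval of length $\rho$ has a point at distance at least $2\rho'$ from $p_jF$. Each ball of radius $\rho$ therefore contains a ball of radius $\rho'$ on which $\operatorname{dist}(\ell_j(x),p_jF)\ge\rho'$. Apply this successively for $j=1,\dots,n-1$.

Next let $\chi_n(x)=\prod_{1\le j<n}\beta_{nj}(\ell_j(x))$. Here $\beta_{nj}:\mathbf R\to[0,1]$ is smooth and periodic, vanishes within distance $r_n/2$ of $p_jF$, and equals 1 at distance $r_n$ or more. Thus $\chi_n$ has a bounded continuous derivative and equals 1 on every $n$-ball.

Finally put
$$f_n(x)=np_n\,h(\ell_n(x)/p_n)\,\chi_n(x),\qquad g_n(x)=np_n\,h(\ell_n(x)/p_n)\,\chi_n'(x),$$
with $p_n>0$ so small that
$$np_n\le2^{-n}r_n,\qquad np_n\sup\|\chi_n'\|\le2^{-n}, \tag{3.2}$$
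$$\min\{(n\mu+1)t,\ np_n\}\le2^{-n}\omega(t)\quad\text{for all } t>0. \tag{3.3}$$
Condition (3.3) can be met because $(n\mu+1)t\le2^{-n}\omega(t)$ for small $t$ and $\omega$ is nondecreasing.

Let $f=\sum f_n$ and $g=\sum g_n$. Both series converge uniformly, $g:X\to X^*$ is norm continuous, and $\|g\|\le1$. Since $f_n$ has Lipschitz constant at most $n\mu+1$ and values in $[0,np_n]$, the function $f$ is bounded and uniformly continuous, and (3.3) gives (a). The numbers $r_n$ decrease, so
$$0\le\sum_{n\ge m}f_n\le2^{1-m}r_m. \tag{3.4}$$

Consider the closed nowhere dense sets
$$Z_n=\{x\mid\ell_n(x)\in p_nF,\ \operatorname{dist}(\ell_j(x),p_jF)\ge r_n/2\text{ for }1\le j<n\}.$$
They are pairwise disjoint, and in fact
$$\operatorname{dist}(Z_j,Z_n)\ge r_n/2\quad\text{for } j<n. \tag{3.5}$$
Off $Z_n$, the function $f_n$ has derivative $g_n$. Along any line with direction $v'$, its derivative differs from $\langle g_n,v'\rangle$ by at most $n\mu|\ell_n(v')|$ almost everywhere. With $t_m=r_m/m$, it follows from this and (3.4) that
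$$\left|\frac{f(x'+t_mv')-f(x')}{t_m}-\int_0^1\langle g(x'+st_mv'),v'\rangle\,ds\right|\le{\sum}'n\mu|\ell_n(v')|+2^{1-m}(m+\|v'\|). \tag{3.6}$$
The sum $\sum'$ is over those $n<m$ for which $Z_n$ meets the segment $[x',x'+t_mv']$.

*Proof of* (b). Fix $x$ and write $T=T_{\operatorname{epi}f}(x,f(x))$. We first show that $g(x)\in\partial f(x)$. Let $(v,\alpha)\in T$, and let $x_m\to x$ be centers of $m$-balls. By (1.1) there are $(v_m,\alpha_m)\to(v,\alpha)$ with
$$f(x_m+t_mv_m)\le f(x_m)+t_m\alpha_m.$$
For large $m$ the segment $[x_m,x_m+t_mv_m]$ lies in the $m$-ball, so the sum in (3.6) is empty. In the limit $\langle g(x),v\rangle\le\alpha$, as required.

For the opposite estimate, define
$$\sigma(v)=\langle g(x),v\rangle+n\mu|\ell_n(v)|\quad\text{if } x\in Z_n,$$
and omit the last term if $x$ belongs to no $Z_n$. We claim that
$$(v,\sigma(v))\in T\quad\text{for all } v\in X. \tag{3.7}$$
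Given $v$ and $\eta\in(0,1)$, choose $N$ with $|\ell_k(v)|\le\eta/2$ for $k>N$. Let $U$ be an open neighborhood of $x$ on which $\|g-g(x)\|\le\eta/(\|v\|+1)$, and which misses every $Z_k$ with $k\le N$ and $x\notin Z_k$.

Let $x'\in U$. For large $m$, the ball $x'+t_m(\|v\|+1)B$ lies in $U$ and has diameter less than $r_m/2$. By (3.5) it meets at most one $Z_k$ with $k<m$. If it meets such a set with $k>N$, choose $v'\in v+\eta B$ with $\ell_k(v')=0$. Otherwise take $v'=v$. In both cases (3.6) yields
$$f(x'+t_mv')-f(x')\le t_m(\sigma(v)+2\eta+o(1))\quad\text{as } m\to\infty.$$
Thus the hypothesis of Lemma 1 holds for the set $\operatorname{epi}f$, the open set $U\times\mathbf R$, the vector $(v,\sigma(v))$ and the constant $4\eta$. Since $\eta$ is arbitrary, (3.7) follows.

Every normal $(\zeta,-\lambda)$ at $(x,f(x))$ therefore satisfies $\langle\zeta,v\rangle\le\lambda\sigma(v)$ for all $v$, and $\lambda\ge0$ because $(0,1)\in T$. If $\lambda=0$, this forces $\zeta=0$. If $\lambda=1$, it forces $\zeta\in g(x)+[-n\mu,n\mu]\ell_n$ when $x\in Z_n$, and $\zeta=g(x)$ when $x$ lies in no $Z_n$. This proves (b).

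*Proof of* (c). Suppose the epigraph is epi-Lipschitzian at $(x,f(x))$. Since $f$ is continuous, there are $v\in X$ and $\varepsilon,M>0$ with
$$f(x'+tv')-f(x')\le Mt\quad\text{for } x'\in x+\varepsilon B,\ t\in[0,\varepsilon],\ v'\in v+\varepsilon B.$$
Choose $v_n\in v+\varepsilon B$ with $|\ell_n(v_n)|\ge\varepsilon/2$, and centers $x_n\to x$ of $n$-balls. By periodicity there are $0\le s<s'\le4p_n/\varepsilon$ such that $h(\ell_n(\cdot)/p_n)$ is 0 at $x_n+sv_n$ and 1 at $x_n+s'v_n$.

For large $n$ both points lie in the $n$-ball, by (3.2). On that ball $\chi_n=1$ and $\sum_{j<n}f_j$ has Lipschitz constant at most 1. Also $0\le\sum_{j>n}f_j\le p_n$ by (3.4). Comparing the values of $f$ at the two points gives
$$np_n-(4p_n/\varepsilon)(\|v\|+\varepsilon)-p_n\le4Mp_n/\varepsilon,$$
which is false for large $n$.

*Remark.* Weak* null sequences of unit functionals are a familiar source of examples with bad behavior at one point; see Borwein and Fabian [9]. Here the separation (3.5) is what allows the steep parts of $f$ to be dense while no point acquires an unbounded subgradient set.

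## 4. TANGENT HALF-SPACES IN HILBERT SPACE

Theorem 1 needs no separability, because an epigraph has a distinguished direction against which normals can be tested. For general sets the size of the space matters.

Let $\mathfrak a_T$ be the least cardinality of a partition of $\mathbf N^{\mathbf N}$ (equivalently, of the irrationals) into compact sets. Such partitions were studied by Miller [10]. Compact subsets of $\mathbf N^{\mathbf N}$ are nowhere dense and points are compact, so
$$\aleph_1\le\mathfrak a_T\le2^{\aleph_0}. \tag{4.1}$$
The *dimension* of a Hilbert space means the cardinality of an orthonormal basis.

THEOREM 4. Let $H$ be a Hilbert space of dimension less than $\mathfrak a_T$. If $C\subset H$ is closed and $T_C(x)$ is a half-space at every boundary point, then $C$ is epi-Lipschitzian on a dense, relatively open subset of $\operatorname{bd}C$.

THEOREM 5. Every Hilbert space of dimension at least $\mathfrak a_T$ contains a nonempty closed set $C$ with empty interior such that $T_C(x)$ is a half-space for every $x\in C$. One can take $C$ to be the image of a closed convex set under a bi-Lipschitzian homeomorphism of the space.

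A set with empty interior satisfies (1.2) nowhere, so the bound in Theorem 4 is exact.

COROLLARY 2. If ZFC is consistent, it does not decide whether Theorem 2 remains true for the Hilbert space of dimension $\aleph_1$.

*Proof.* The continuum hypothesis gives $\mathfrak a_T=\aleph_1$ by (4.1). Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies that a union of $\aleph_1$ nowhere dense sets of reals is of first category, so that $\mathfrak a_T>\aleph_1$. Each of these hypotheses is consistent relative to ZFC [11].

Theorem 5 is proved in the next section. For Theorem 4, recall that $\zeta$ is a *proximal normal* at $x\in C$ if $d_C(x+t\zeta)=t\|\zeta\|$ for some $t>0$. In a Hilbert space, $N_C(x)$ is the closed convex hull of the weak limits of sequences of proximal normals at points $x_j\to x$ [12, Chapter 2, Theorem 6.1]. A unit proximal normal $\zeta$ belongs to $\partial d_C(x)$, since $d_C(z)\ge t-\|x+t\zeta-z\|$ for all $z$, with equality at $z=x$.

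*Proof of Theorem* 4. By [1] we may assume that $H$ has an infinite orthonormal basis $(e_i)_{i\in I}$. Suppose an open set $O$ meets $\operatorname{bd}C$, and that $C$ is epi-Lipschitzian at no point of $O\cap\operatorname{bd}C$. We shall partition $\mathbf N^{\mathbf N}$ into at most $|I|$ compact sets.

For $x\in\operatorname{bd}C$ let $u(x)$ be the unit normal. By (2.1),
$$\partial d_C(x)\subset[0,1]\,u(x),\qquad\partial d_C(x)\ne\{0\}. \tag{4.2}$$

We begin by showing that each $x\in O\cap\operatorname{bd}C$ is the limit of boundary points $x_j$ with $u(x_j)\to0$ weakly. Suppose that, for some $c>0$, all proximal normals $\zeta$ at points near $x$ satisfied $\langle\zeta,u(x)\rangle\ge c\|\zeta\|$. This inequality defines a weakly closed convex cone, so it would hold on $N_C(x')$ for all $x'\in C$ near $x$. Then $-u(x)+cB\subset T_C(x')$, and Corollary 1 would make $C$ epi-Lipschitzian at $x$. Hence there are boundary points $x_j\to x$ such that $u(x_j)$ is a proximal normal and $\langle u(x_j),u(x)\rangle<1/j$. Every weak cluster point of $u(x_j)$ lies in $\partial d_C(x)$, so it is zero by (4.2). This proves the claim.

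Next choose points $x_s\in\operatorname{bd}C$ and closed balls $B_s\subset O$ centered at them, indexed by the finite binary words $s$ and taken in order of length. Given $x_s$ and $B_s$, put $x_{s0}=x_s$, and let $x_{s1}$ be a different boundary point of $C$ in the interior of $B_s$. Let $B_{s0},B_{s1}\subset B_s$ be disjoint, with at most half the radius of $B_s$. By the claim, we can arrange that the normal at the $m$th new point has inner product at most $1/m$ in absolute value with each earlier normal. The normals at the successive new points then tend weakly to zero.

These balls determine a copy $Y\subset\operatorname{bd}C$ of $\{0,1\}^{\mathbf N}$. The set $Y_0$ of all the points $x_s$ corresponds to the sequences that are eventually zero. Recording the gaps between successive ones identifies $Y\setminus Y_0$ homeomorphically with $\mathbf N^{\mathbf N}$.

For $i\in I$ and $m\in\mathbf N$, consider the compact set
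$$A_{im}=\{x\in Y\mid\max\{d_C^\circ(x;e_i),d_C^\circ(x;-e_i)\}\ge1/m\}.$$
By (4.2), $|\langle u(x),e_i\rangle|\ge1/m$ on $A_{im}$, so $A_{im}\cap Y_0$ is finite. Also by (4.2),
$$\bigcup_mA_{im}=\{x\in Y\mid\langle u(x),e_i\rangle\ne0\}. \tag{4.3}$$

The vectors $u(x)$ with $x\in A_{im}$ involve altogether only countably many coordinates. Indeed, take a countable dense set $A'\subset A_{im}$. For $x\in A_{im}$, choose $x_j\in A'$ tending to $x$, and $\zeta_j\in\partial d_C(x_j)$ with $|\langle\zeta_j,e_i\rangle|\ge1/m$. A weak cluster point of $(\zeta_j)$ is a nonzero multiple of $u(x)$, and it lies in the closed span of $u(A')$.

Join two indices of $I$ if some $u(x)$, $x\in Y$, has nonzero coordinates at both. By (4.3) and the preceding paragraph, each index has countably many neighbors. Every connected component $J$ of this graph is therefore countable. The sets
$$Y_J=\bigcup_{i\in J}\bigcup_mA_{im}$$
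are pairwise disjoint and cover $Y$.

For a fixed $J$, list the sets in this union as $A_1,A_2,\dots$. Then $Y_J\setminus Y_0$ is the disjoint union of the sets $A_l\setminus(Y_0\cup A_1\cup\dots\cup A_{l-1})$. Since $A_l\cap Y_0$ is finite, each of these is relatively open in the compact zero-dimensional metric space $A_l$. It is therefore a countable disjoint union of compact sets. Thus $Y\setminus Y_0$ is partitioned into at most $\aleph_0\cdot|I|=|I|$ compact sets, contrary to $|I|<\mathfrak a_T$.

*Remark.* The nearest precedent for a dependence on set theory is Rolewicz's problem [13] on closed convex sets consisting entirely of proper support points. Such sets do not exist in separable spaces, and their existence in all nonseparable Banach spaces depends on additional axioms (Todorcevic [14], Koszmider [15]). In Hilbert space, however, that problem is settled in every uncountable dimension by the positive cone.

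The set in Theorem 5 can never be convex. For a convex set, a normal at the midpoint of a segment is constant on the segment and is normal at both ends. If all normal cones were rays, they would coincide and their generator would be constant on the set. Its negative would then also be normal.

## 5. A NOWHERE DENSE SET WITH TANGENT HALF-SPACES

To prove Theorem 5 we start from a convex set whose normal cones are rays or $\{0\}$. The points of the second kind are divided into compact pieces. The set is then deformed so that each piece acquires a normal direction of its own.

The convex set is a one-sided variant of Rockafellar's example:
$$E=\{z\in l^2\mid Q(z)\le1\},\qquad Q(z)=\sum_{j\ge1}4^j(z_j^+)^2.$$
It is closed, and its interior is empty because $z_j\le2^{-j}$ on $E$. Decreasing the coordinates of a point of $E$, within $l^2$, keeps it in $E$. Put
$$P=\{z\in E\mid T_E(z)=l^2\},\qquad\varepsilon_k=2\sqrt k\,2^{-k/2}.$$

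LEMMA 2. The set $P$ is a $G_\delta$, and $T_E(z)$ is a half-space for $z\in E\setminus P$. Every $z\in E$ is the limit of points $z^{(k)}\in E\setminus P$, $k\ge2$, such that
$$z'_k-z^{(k)}_k\le\varepsilon_k\|z'-z^{(k)}\|\quad\text{for all } z'\in E. \tag{5.1}$$

*Proof.* The set $E\setminus P$ is the union of the closed sets $\{z\in E\mid d_E^\circ(z;v)\ge1\}$ over a countable dense set of vectors $v$. Hence $P$ is a $G_\delta$.

If $Q(z)<1$, all finitely supported vectors are tangent, so $z\in P$. If $Q(z)=1$, the expression $\sum4^jz_j^+v_j$ defines a nonzero linear form on the finitely supported vectors, and those on which it is negative are tangent. Any normal must therefore be a nonnegative multiple of the sequence $(4^jz_j^+)$. So $N_E(z)$ is $\{0\}$ or a ray.

To obtain $z^{(k)}$, first treat the coordinates $j\neq k$. Leave the nonpositive ones unchanged. Multiply the positive ones by $1-1/k$ if $j\le k/2$, and by 0 otherwise. Then give coordinate $k$ the positive value that makes $Q(z^{(k)})=1$. This value lies between $2^{-k}/\sqrt k$ and $2^{-k}$, and $z^{(k)}\to z$.

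By convexity, the finitely supported vector $(4^j(z_j^{(k)})^+)$ is normal to $E$ at $z^{(k)}$. Its $k$th coordinate is at least $2^k/\sqrt k$, and the rest of it has norm at most $2^{1+k/2}$. This gives (5.1).

*Proof of Theorem* 5. Let $\Gamma$ be a set whose cardinality is the given dimension. The space $P$ is Polish, so it is the image of a closed subset of $\mathbf N^{\mathbf N}$ under a continuous bijection [16, Theorems 3.11 and 7.9]. Since $|\Gamma|\ge\mathfrak a_T$, we can write $P$ as a disjoint union of compact sets $K_\alpha$, $\alpha\in\Gamma$, some of which may be empty.

*Cutoff functions.* There are continuously differentiable Lipschitzian functions $c_{k\alpha}:l^2\to[0,1]$, for $k\ge1$ and $\alpha\in\Gamma$, with these properties:

(i) for fixed $\alpha$, their supports are pairwise disjoint;

(ii) each $z\notin K_\alpha$ has a neighborhood on which $c_{k\alpha}=0$ for all large $k$;

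(iii) for each $z\in K_\alpha$ there are, along a sequence of indices $k\to\infty$, points $\bar z^{(k)}\to z$ in $E$ that satisfy (5.1) in place of $z^{(k)}$ and have $c_{k\alpha}(\bar z^{(k)})=1$.

For nonempty $K_\alpha$ they are constructed in stages $i=1,2,\dots$, each of which selects finitely many closed balls missing $K_\alpha$. At stage $i$, take $\delta_i\in(0,1/i]$ less than half the distance from $K_\alpha$ to the balls already selected, and take a finite $\delta_i$-net in $K_\alpha$. Choose $k_i\ge2$, larger than the previous indices, so that $\|z^{(k_i)}-z\|<\delta_i$ for all $z$ in the net. The points $z^{(k_i)}$ lie outside $P$. Surround them by disjoint closed balls of radius less than $\delta_i$ that miss $K_\alpha$. Let $c_{k_i\alpha}$ be a smooth bump function supported in these balls and equal to 1 at their centers. Set all other $c_{k\alpha}$ equal to zero. The balls of stage $i$ lie within $2\delta_i$ of $K_\alpha$, and (i)–(iii) follow.

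*The deformation.* We realize the Hilbert space as
$$H=l^2\times l^2(\Gamma)\times l^2(\mathbf N\times\Gamma).$$
Its points are written $q=(z,w,y)$, where $y=(y^1,y^2,\dots)$ with $y^k\in l^2(\Gamma)$. Let $(e_\alpha)$ be the standard basis of $l^2(\Gamma)$, and put $\hat e_\alpha=(0,e_\alpha,0)$.

Fix a smooth function $\beta:[0,\infty)\to[0,1]$ that equals 1 near 0 and vanishes on $[\frac12,\infty)$. Put
$$a_{k\alpha}(q)=c_{k\alpha}(z)\,\beta(\|ky^k-e_\alpha\|).$$
For fixed $k$, the supports of these functions are at mutual distance at least $(\sqrt2-1)/k$.

Choose smooth functions $\theta_{k\alpha}:\mathbf R\to\mathbf R$, with period at most $1/k$, such that
$$-\tfrac12\,4^{-k}\le\theta_{k\alpha}'\le1,\qquad\theta'_{k\alpha}(0)=1,\qquad(1+\sup\|\nabla a_{k\alpha}\|)\sup|\theta_{k\alpha}|\le\tfrac12\,4^{-k}.$$
The first two conditions are met by a derivative of mean zero with a narrow positive spike. The third is then met by rescaling $\theta(s)$ to $p\,\theta(s/p)$ with $p$ small. Define
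$$\psi_k(q)=\sum_{\alpha\in\Gamma}a_{k\alpha}(q)\,\theta_{k\alpha}(w_\alpha).$$
Locally at most one term is nonzero. Thus $\psi_k$ is continuously differentiable, $|\psi_k|\le4^{-k}$, and
$$\nabla\psi_k(q)=\sum_\alpha b_{k\alpha}(q)\hat e_\alpha+\rho_k(q),\qquad\|\rho_k(q)\|\le4^{-k}, \tag{5.2}$$
where $b_{k\alpha}(q)=a_{k\alpha}(q)\,\theta_{k\alpha}'(w_\alpha)^+\in[0,1]$.

The matrix $(b_{k\alpha}(q))$ has at most one nonzero entry in each row, and by (i) also in each column. Integration of (5.2) along segments therefore shows that $\psi=(\psi_k):H\to l^2$ satisfies
$$\|\psi(q')-\psi(q)\|\le\|w'-w\|+\tfrac13\|q'-q\|. \tag{5.3}$$
Let $\Phi(q)=(z-\psi(q),w,y)$. This map is Lipschitzian. It is bijective by the contraction principle, applied to $z$ with $w$ and $y$ fixed. Since it preserves $w$, (5.3) gives
$$\|q'-q\|\le3\|\Phi(q')-\Phi(q)\|. \tag{5.4}$$
Put
$$A=E\times l^2(\Gamma)\times l^2(\mathbf N\times\Gamma),\qquad C=\Phi(A).$$
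Then $C$ is closed and has empty interior. Fix $q=(z,w,y)\in A$. It remains to show that $T=T_C(\Phi(q))$ is a half-space.

*Directions of strict differentiability.* Let $V=H$ if $z\notin P$, and let $V=\hat e_\gamma^\perp$ if $z\in K_\gamma$. Define
$$Dv=(\langle\nabla\psi_k(q),v\rangle)_{k\ge1},\qquad Lv=v-(Dv,0,0).$$
The linear map $D$ obeys the same estimate (5.3) as $\psi$. Hence $L$ is an isomorphism of $H$ that preserves the $w$-component, and $LV=V$. We claim that for $v\in V$,
$$[\psi(q'+tv)-\psi(q')]/t\to Dv\quad\text{as } q'\to q,\ t\downarrow0. \tag{5.5}$$
Since $\psi$ is Lipschitzian, it suffices to consider $v\in V$ whose $w$-component has finite support. For each $\alpha$ in that support, $z\notin K_\alpha$; this is where the disjointness of the sets $K_\alpha$ is used. By (ii) and (5.2), $|\langle\nabla\psi_k,v\rangle|\le4^{-k}\|v\|$ for all large $k$ on a fixed neighborhood of $q$. Each coordinate in (5.5) converges, so dominated convergence proves the claim.

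The ratio of $d_C\circ\Phi$ to $d_A$ is bounded above and below by positive constants off $A$. From (1.1) and (5.5) we obtain
$$v\in T_A(q)\iff Lv\in T\qquad(v\in V). \tag{5.6}$$
If $z\notin P$, then $T_A(q)$ is a half-space by Lemma 2, and hence so is $T$.

Suppose from now on that $z\in K_\gamma$. Then $T_A(q)=H$, and (5.6) shows that the convex cone $T$ contains the hyperplane $\hat e_\gamma^\perp$. We show that it contains exactly one of the two sides.

*The negative side is tangent.* Let $\bar v=(-(5\cdot4^{-k})_{k\ge1},-e_\gamma,0)$, so that $3\|\bar v\|=\sqrt{24}<5$. For any $q'\in A$, the curve
$$q(t)=(z(t),w(t),y(t))=\Phi^{-1}(\Phi(q')+t\bar v)$$
is Lipschitzian, with speed at most 5 by (5.4), and $\dot w=-e_\gamma$. By (5.2), for almost every $t$,
$$\dot z_k=-5\cdot4^{-k}-b_{k\gamma}(q(t))+\langle\rho_k(q(t)),\dot q\rangle\le0.$$
All coordinates of $z(t)$ are nonincreasing, so $z(t)\in E$ for $t\ge0$. Hence $C+t\bar v\subset C$ for $t\ge0$, and $\bar v\in T$.

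*The positive side is not tangent.* Let $k$ run through the indices in (iii). Form $q_k\in A$ from $q$ by three changes: replace $z$ by $\bar z^{(k)}$, replace the block $y^k$ by $e_\gamma/k$, and move $w_\gamma$ by at most $1/k$ to a point where $\theta_{k\gamma}'=1$. Then $q_k\to q$ and $b_{k\gamma}(q_k)=1$. Choose $t_k\downarrow0$ so that $b_{k\gamma}\ge\frac12$ on $q_k+6t_kB$. On that ball $b_{k\alpha}=0$ for $\alpha\ne\gamma$.

If $\hat e_\gamma$ belonged to $T$, there would be points $q_k'\in A$ with
$$\Phi(q_k')-\Phi(q_k)=t_k\hat e_\gamma+o(t_k). \tag{5.7}$$
For large $k$, (5.4) gives $\|q_k'-q_k\|\le6t_k$. From $q_k$ to $q_k'$ the coordinate $w_\gamma$ increases by $t_k+o(t_k)$, so (5.2) yields
$$\psi_k(q_k')-\psi_k(q_k)\ge t_k/2+o(t_k).$$
By (5.7) and the definition of $\Phi$, the coordinate $z_k$ also increases by at least $t_k/2+o(t_k)$. But (5.1) bounds this increase by $6\varepsilon_kt_k=o(t_k)$, a contradiction.

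Therefore $T=\{v\mid\langle v,\hat e_\gamma\rangle\le0\}$, and Theorem 5 is proved.

*Remark.* The set $E$ shows that Theorems 2 and 4 would fail already in $l^2$ if the whole space were admitted as a tangent cone at boundary points. By Theorem 3, they would fail in every infinite-dimensional space if intersections of two half-spaces with nonempty interior were admitted.

## REFERENCES

1. ROCKAFELLAR R. T., Clarke's tangent cones and the boundaries of closed sets in $\mathbf R^n$, *Nonlinear Analysis* **3**, 145–154 (1979).
2. CLARKE F. H., *Optimization and Nonsmooth Analysis*. Wiley, New York (1983).
3. BORWEIN J. M. & STROJWAS H. M., Tangential approximations, *Nonlinear Analysis* **9**, 1347–1366 (1985).
4. TREIMAN J. S., Generalized gradients, Lipschitz behavior and directional derivatives, *Can. J. Math.* **37**, 1074–1084 (1985).
5. BORWEIN J. M. & STROJWAS H. M., Directionally Lipschitzian mappings on Baire spaces, *Can. J. Math.* **36**, 95–130 (1984).
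6. TREIMAN J. S., Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, *Nonlinear Analysis* **7**, 771–783 (1983).
7. BREZIS H. & BROWDER F. E., A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* **21**, 355–364 (1976).
8. DIESTEL J., *Sequences and Series in Banach Spaces*. Springer, New York (1984).
9. BORWEIN J. M. & FABIAN M., On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability, *Can. J. Math.* **45**, 1121–1134 (1993).
10. MILLER A. W., Covering $2^\omega$ with $\omega_1$ disjoint closed sets, in *The Kleene Symposium*, pp. 415–421. North-Holland, Amsterdam (1980).
11. KUNEN K., *Set Theory: An Introduction to Independence Proofs*. North-Holland, Amsterdam (1980).
12. CLARKE F. H., LEDYAEV YU. S., STERN R. J. & WOLENSKI P. R., *Nonsmooth Analysis and Control Theory*. Springer, New York (1998).
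13. ROLEWICZ S., On convex sets containing only points of support, *Comment. Math.*, Special Issue **1**, 279–281 (1978).
14. TODORCEVIC S., Biorthogonal systems and quotient spaces via Baire category methods, *Math. Ann.* **335**, 687–715 (2006).
15. KOSZMIDER P., On a problem of Rolewicz about Banach spaces that admit support sets, *J. funct. Analysis* **257**, 2723–2741 (2009).
16. KECHRIS A. S., *Classical Descriptive Set Theory*. Springer, New York (1995).
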